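# Completing 2D Fredholm Data from Few Measurements Is Exponentially Unstable for Sign-Regular Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far matrix completion can reduce the number of measurements of a two-dimensional Fredholm integral with tensor product structure. The compressed data matrix has size $s_1\times s_2$ and rank at most $r$. The kernels are assumed to be strictly sign regular, as are the Laplace-type kernels of nuclear magnetic resonance on every grid. We prove that, for any set of $m\le cs_1s_2$ measurements, every reconstruction method amplifies entrywise noise by at least $\exp(crs_1s_2/m)$ in the worst case. Here $c$ is a small absolute constant. For uniform random sampling, the bound carries over to the normalized Frobenius error up to a factor of order $\sqrt{s_1s_2}$. We also construct Laplace kernels and sampling sets that attain the exponent up to a constant factor, once $m$ exceeds a constant multiple of $r\max(s_1,s_2)$. The main tool is an exponential localization property of all Chebyshev spaces.

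**Keywords**

Fredholm integral; nuclear magnetic resonance; matrix completion; total positivity; Chebyshev space; lower bound

## 1. Introduction

We prove a lower bound on the number of measurements from which the data of a two-dimensional (2D) Fredholm integral can be stably completed. The question comes from nuclear magnetic resonance (NMR), where measurements are expensive in time.

After discretization, the noiseless data is $K_1FK_2'\in\mathbb R^{N_1\times N_2}$, where $F\ge0$ is the unknown spectrum. The matrices $K_1,K_2$ sample kernels such as $1-e^{-\tau x}$ and $e^{-\tau x}$. Replacing $K_\nu$ by its truncated SVD $U_\nu S_\nu V_\nu'$ with $s_\nu$ terms gives

$$M=U_1XU_2',\qquad X=S_1V_1'FV_2S_2\in\mathbb R^{s_1\times s_2}.\tag{1.1}$$

Cloninger, Czaja, Bai, and Basser [4] proposed to observe $M$ on a random set $\Omega$ of $m$ entries and to recover $X$ by nuclear norm minimization. Let $n=\max(s_1,s_2)$ and $p=m/(N_1N_2)$. Extending work of Liu [10] to tight frames, they obtained a guarantee which, for all $X$ of rank at most $r$ and all noise of Euclidean norm at most $\varepsilon$, reads

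$$\|\widehat X-X\|_F\le C_1p^{-1/2}\varepsilon.\tag{1.2}$$

It requires $m\ge C\mu rn\log^5n\,\log(N_1N_2)$, where $\mu$ is an incoherence parameter. For their NMR kernels this number exceeds $n^2$, so it offers no saving over the dimension of $X$. In [4, section 3.2] they suggest average or median coherence, reweighting, and asymptotic incoherence as possible remedies.

This raises the question of whether any sampling scheme and any algorithm can achieve (1.2) for such kernels with $m$ close to $rn$. The tensor product structure does not forbid it. Cai and Zhang [2] showed that $O(rn)$ Gaussian rank-one measurements allow stable recovery, even though the restricted isometry property fails. Rauhut and Terstiege [13] proved stable recovery for random rank-one tight frames. The lower bounds of Candès and Tao [3] concern the entries of $X$ itself. To our knowledge, the only lower bound known for arbitrary sampling sets in the frames of [4] is the parameter count, which has order $rn$.

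We show that the answer is negative. For strictly sign-regular kernels and any $m\le cs_1s_2$ entries, the worst-case amplification of entrywise noise on matrices of rank at most $r$ is at least

$$\exp(c\,rs_1s_2/m).$$

Thus, when $s_1=s_2=n$, taking $rn$ times a power of $\log n$ measurements costs a factor that is nearly exponential in $n$. For particular Laplace kernels, and $m\ge Crn$, the exponent is attained up to a constant.

The strategy of testing a sampling set on localized functions goes back to Landau [9]. Bounds of a similar form are known for polynomials of one variable sampled at equispaced points [5, 12]. That instability disappears when the points are chosen well, whereas ours holds for every choice. Exponential decay of singular values is known for matrices with displacement structure [1]. We assume no such structure and obtain the decay from the signs of minors, using classical identities for totally positive matrices [6, 11] and the maximal volume principle [7].

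The paper is organized as follows. Section 2 states the lower bound and derives it from a localization lemma. Section 3 applies it to (1.2). Section 4 gives the matching example, and section 5 concludes. Appendix A proves the lemma.

## 2. Instability of matrix completion

### 2.1. Background for Chebyshev spaces

We write $[N]=\{1,\dots,N\}$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. Minors are taken with rows and columns in increasing order.

**Definition 2.1.** A matrix is *strictly sign regular* if all its minors are nonzero and minors of equal order have equal sign. It is *totally positive* if all its minors are positive. An $s$-dimensional space $\mathcal V\subset\mathbb R^N$ is a *Chebyshev space* if it is the column space of an $N\times s$ matrix whose $s\times s$ minors are nonzero and have one sign.

The Chebyshev property does not depend on the basis. It is preserved by multiplying the coordinates by positive numbers and by reversing their order. The next fact is classical [6].

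**Proposition 2.2.** If $K\in\mathbb R^{N\times N'}$ is strictly sign regular and $s\le\min(N,N')$, then the first $s$ left singular vectors of $K$ span a Chebyshev space. The kernels $e^{-\tau x}$, $1-e^{-\tau x}$, $e^{-\tau/x}$, and $1-e^{-\tau/x}$ give strictly sign-regular matrices on all increasing positive grids.

*Proof.* By the Cauchy–Binet formula, the matrix of $s\times s$ minors of $KK'$ has positive entries. The $s\times s$ minors of the first $s$ left singular vectors form an eigenvector for its largest eigenvalue. By Perron's theorem, they are nonzero and have one sign.

A nontrivial combination of $h$ distinct real exponentials has at most $h-1$ real zeros. A combination of $h$ functions $1-e^{-\tau x_t}$ involves $h+1$ exponentials and vanishes at $\tau=0$, so it has at most $h-1$ positive zeros. Hence the $h\times h$ determinants of the first two kernels never vanish on the connected set of increasing positive grids, and their signs are constant. Replacing $x$ by $1/x$ reverses the column order. ∎

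### 2.2. The lower bound applied to NMR

Let $\mathcal V_\nu$ be the column space of $U_\nu$. The matrices $M$ in (1.1) belong to $\mathcal V_1\otimes\mathcal V_2$, the space of matrices with columns in $\mathcal V_1$ and rows in $\mathcal V_2$. Moreover, $\operatorname{rank}M=\operatorname{rank}X$.

**Definition 2.3.** For $\Omega\subset[N_1]\times[N_2]$, put $\|M\|_\Omega=\max_{(i,j)\in\Omega}|M_{ij}|$. The *amplification* of $\Omega$ at rank $r$ is

$$\Lambda_r(\Omega)=\sup\left\{\frac{\|M\|_\infty}{\|M\|_\Omega}:\ 0\ne M\in\mathcal V_1\otimes\mathcal V_2,\ \operatorname{rank}M\le r\right\},$$

where a zero denominator gives the value $\infty$.

Suppose each observed entry has an error of at most $\varepsilon$. If $\|M\|_\Omega\le\varepsilon$, then both $M$ and $-M$ are consistent with zero data. Every method therefore has worst-case entrywise error at least $\Lambda_r(\Omega)\varepsilon$. Conversely, any element of $\mathcal V_1\otimes\mathcal V_2$ of rank at most $r$ that fits the data within $\varepsilon$ has error at most $2\Lambda_{2r}(\Omega)\varepsilon$.

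**Theorem 2.4.** Let $c=10^{-8}$. Let $\mathcal V_1,\mathcal V_2$ be Chebyshev spaces of dimensions $s_1,s_2$. Let $1\le r\le\min(s_1,s_2)$ and $1\le m\le cs_1s_2$. Then every set $\Omega$ of at most $m$ entries satisfies

$$\Lambda_r(\Omega)\ge\exp\left(c\,\frac{rs_1s_2}{m}\right).\tag{2.1}$$

The constant has not been optimized. The proof rests on the following one-dimensional statement.

**Lemma 2.5.** Let $\mathcal V\subset\mathbb R^N$ be a Chebyshev space of dimension $s$. Let $\pi$ be a nonnegative measure on $[N]$ of mass at most one, and let $1\le q\le s$ be an integer. There are a set $\Gamma\subset[N]$ and a $q$-dimensional subspace $\mathcal W\subset\mathcal V$ such that $\pi(\Gamma)\le330q/s$ and

$$|f(i)|\le11q\,2^{-(q-1)/12}\,\|f\|_\infty\qquad\text{for all }f\in\mathcal W,\ i\notin\Gamma.\tag{2.2}$$

The set $\Gamma$ need not be an interval. The lemma is proved in Appendix A.

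*Proof of Theorem 2.4.* Put $Q=rs_1s_2/(330^2m)$, and let $q$ be the largest integer smaller than $Q$. Since $Q>r$, we have $q\ge r$. We may assume $s_1\le s_2$.

If $q>s_1$, then $m<rs_2$. The tensor product of an $r$-dimensional subspace of $\mathcal V_1$ with $\mathcal V_2$ then contains a nonzero matrix vanishing on $\Omega$, and $\Lambda_r(\Omega)=\infty$.

Now let $q\le s_1$. Apply Lemma 2.5 to $\mathcal V_1$ with $\pi(i)=|\{j:(i,j)\in\Omega\}|/m$. This gives $\Gamma_1$ and $\mathcal W_1$, with at most $m_1=330qm/s_1$ points of $\Omega$ in the rows $\Gamma_1$. Apply the lemma to $\mathcal V_2$ with $\pi(j)=|\{i\in\Gamma_1:(i,j)\in\Omega\}|/m_1$. This gives $\Gamma_2$ and $\mathcal W_2$ with

$$|\Omega\cap(\Gamma_1\times\Gamma_2)|\le\frac{330^2q^2m}{s_1s_2}=\frac{rq^2}{Q}<rq.$$

Fix an $r$-dimensional subspace $\mathcal W_0\subset\mathcal W_1$. The space $\mathcal W_0\otimes\mathcal W_2$ has dimension $rq$, so it contains some $M\ne0$ that vanishes on $\Omega\cap(\Gamma_1\times\Gamma_2)$. This matrix has rank at most $r$.

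Every other point $(i,j)\in\Omega$ has $i\notin\Gamma_1$ or $j\notin\Gamma_2$. Applying (2.2) to column $j$ or to row $i$ of $M$ gives

$$\frac{\|M\|_\Omega}{\|M\|_\infty}\le11Q\,2^{-(Q-2)/12}\le160\cdot2^{-Q/24}.$$

The last step uses $Q2^{-Q/24}\le24/(e\log2)$. Finally, put $t=rs_1s_2/m\ge10^8$. The right side is at most $160\exp(-2\cdot10^{-7}t)\le e^{-ct}$. ∎

**Remark 1.** The resulting error bound also holds for deterministic rules that choose each measurement from the previous answers. Answer zero to every query, and apply the theorem to the set queried.

**Remark 2.** Nonnegativity does not remove the instability at small noise levels. Given the matrix $M=U_1XU_2'$ constructed above, put $G=V_1S_1^{-1}XS_2^{-1}V_2'$, and let $F_0$ be the all-ones matrix. For small $\delta>0$, the spectra $F_0\pm\delta G$ are nonnegative and have rank at most $r+1$. Their data in (1.1) differ by $2\delta M$.

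## 3. Consequences for reconstruction

In this section, $U_1$ and $U_2$ have orthonormal columns that span Chebyshev spaces. Let $a_i$ and $b_j$ be the Euclidean norms of their rows. These are positive, since no maximal minor vanishes. Put

$$H_\Omega=\sum_{(i,j)\in\Omega}a_i^2b_j^2.$$

### 3.1. Noise bound in the Frobenius norm

**Corollary 3.1.** Let $r$ and $m=|\Omega|$ be as in Theorem 2.4. Suppose some method satisfies (1.2) for all $\varepsilon>0$, all $X$ of rank at most $r$, and all noise of norm at most $\varepsilon$. Then

$$C_1\ge\sqrt{p/H_\Omega}\,\exp(crs_1s_2/m).$$

If $\Omega$ is a uniformly random set of $m$ entries and $0<\delta<1$, then with probability at least $1-\delta$ every such method has

$$C_1\ge\sqrt{\frac{\delta}{s_1s_2}}\,\exp(crs_1s_2/m).\tag{3.1}$$

*Proof.* Divide the rows of $U_1$ by $a_i$ and those of $U_2$ by $b_j$. The column spaces remain Chebyshev. The proof of Theorem 2.4 gives $X\ne0$ of rank at most $r$ such that

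$$\max_{(i,j)\in\Omega}\frac{|(U_1XU_2')_{ij}|}{a_ib_j}\le e^{-crs_1s_2/m}\max_{i,j}\frac{|(U_1XU_2')_{ij}|}{a_ib_j}\le e^{-crs_1s_2/m}\|X\|_F.$$

The measurements of $X$ thus have Euclidean norm at most $\varepsilon=e^{-crs_1s_2/m}H_\Omega^{1/2}\|X\|_F$. At this noise level both $X$ and $-X$ can produce zero data. Any output is at distance at least $\|X\|_F$ from one of them, which proves the first claim.

The second claim follows from Markov's inequality, because $\mathbb EH_\Omega=ps_1s_2$. ∎

### 3.2. Incoherence

The incoherence condition of [4] is $a_i^2b_j^2\le\mu n/(N_1N_2)$. Summing over all entries gives $\mu n\ge s_1s_2$. For these frames, the sufficient condition in [4] therefore asks for at least order $s_1s_2$ measurements.

Corollary 3.1 limits what any other hypothesis could achieve. Suppose $s_1s_2\ge2$ and, with probability greater than $1/2$ over a uniformly random $\Omega$, some method satisfies (1.2) on all matrices of rank at most $r$ with $C_1\le(s_1s_2)^A$, where $A\ge0$. Taking $\delta=1/2$ in (3.1) yields

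$$m\ge c\,s_1s_2\min\left\{1,\ \frac{r}{(A+1)\log(s_1s_2)}\right\}.\tag{3.2}$$

For an arbitrary set $\Omega$ we have $H_\Omega\le p\mu n$. Hence (3.1) holds deterministically with $(\mu n)^{-1/2}$ as the prefactor.

### 3.3. Comparison with linear reconstruction

Choose a set $Z_\nu$ of $s_\nu$ rows of $U_\nu$ with largest absolute determinant. By Cramer's rule, each row of $U_\nu$ is a combination of the chosen rows with coefficients in $[-1,1]$. Interpolation from the $s_1s_2$ entries $Z_1\times Z_2$ therefore has amplification at most $s_1s_2$, without any rank assumption.

By Theorem 2.4, a rank assumption saves at most a factor $O(\log(s_1s_2))$ over this scheme if the amplification is to stay polynomial in $s_1s_2$. When $r\ge\log(s_1s_2)$, it saves at most a constant factor.

## 4. A matching example

We now show that the exponent in (2.1) cannot be improved, even for Laplace kernels. Given $s$, put $N=10^4s$ and

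$$\theta_i=\frac{\pi(i-1/2)}{N},\qquad\tau_i=-\log\frac{1+\cos\theta_i}{2},\qquad K=\left(e^{-\tau_ix}\right)_{i\in[N],\ x=0,\dots,s-1}.\tag{4.1}$$

In this section $\pi$ is the usual constant. The matrix $K$ is strictly sign regular by the zero count in Proposition 2.2. Its column space consists of the cosine polynomials of degree less than $s$, evaluated at the $\theta_i$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $\mathcal V_1,\mathcal V_2$ be the column spaces of (4.1) for $s=s_1,s_2$. If $r\ge1$ and $Cr\max(s_1,s_2)\le m\le s_1s_2$, then some set $\Omega$ of at most $m$ entries satisfies

$$\Lambda_r(\Omega)\le\exp\left(C\,\frac{rs_1s_2}{m}\right).$$

The proof finds a window in which many entries of $M$ are not too small, and then hits one of them with a sparse set. The following lemma supplies that set. Counting sign patterns of low-rank matrices in this way is an idea from [14].

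**Lemma 4.2.** For all integers $w,r\ge1$ there is a set of at most $C_0wr$ entries of $[w]^2$ with the following property. If $Y$ has rank at most $r$, $\gamma>0$, and more than a quarter of the entries satisfy $|Y_{ij}|>\gamma$, then the set contains such an entry. The constant $C_0$ is absolute.

*Proof.* We use two published results.

- If $h\ge v$, then $h$ real polynomials of degree at most $D$ in $v$ variables realize at most $(4eDh/v)^v$ sign vectors in $\{\pm1\}^h$ (Warren [15]).
- For a family of subsets of a finite set with VC dimension at most $k$, some $O(k)$ points meet every member that contains more than a quarter of the set (Haussler and Welzl [8]).

By scaling $Y$, we may describe the sets in question by $Y_{ij}^2-1>0$, with none of these quantities equal to zero. Writing $Y$ as a product of $w\times r$ and $r\times w$ matrices makes them polynomials of degree four in $v=2wr$ variables. If $h\ge v$ entries are shattered, then $2^{h/v}\le16eh/v$, which forces $h<9v$. The VC dimension is thus at most $18wr$, and the second result applies. ∎

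*Proof of Theorem 4.1.* We begin in one variable. Let $f$ be a cosine polynomial of degree less than $s$ with $|f(\theta_i)|\le1$ for all $i$. Every point of the circle is within $\pi/(2N)$ of some $\pm\theta_i$. Bernstein's inequality $\sup|f'|\le s\sup|f|$ therefore gives $\sup|f|\le2$, and by iteration $\sup|f^{(d)}|\le2s^d$.

Consider a window of $w=2d$ consecutive grid points, and suppose $|f|\le\gamma$ at $d$ of them. Interpolate $f$ at these points by an algebraic polynomial in $\theta$. On the window, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{k=0}^{d-1}\frac{w^{d-1}}{k!\,(d-1-k)!}=\frac{(2w)^{d-1}}{(d-1)!}\le e^{2w}.$$

The interpolation error is at most

$$\frac{2(s\pi w/N)^d}{d!}\le2\left(\frac{2\pi e}{10^4}\right)^d\le2\left(\frac{e^{-4}}8\right)^d\le\tfrac14e^{-2w}.$$

Hence, throughout the window,

$$|f|\le\gamma e^{2w}+\tfrac14e^{-2w}.\tag{4.2}$$

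Now let $w\le\min(N_1,N_2)$ be even. Cover $[N_1]\times[N_2]$ by at most $4N_1N_2/w^2$ windows of size $w\times w$, and place the set of Lemma 4.2 in each. The union $\Omega$ has at most $C'rs_1s_2/w$ entries, where $C'\ge1$ is absolute.

Let $M\in\mathcal V_1\otimes\mathcal V_2$ have rank at most $r$ and $\|M\|_\infty=|M_{i_0j_0}|=1$. Take a window containing $(i_0,j_0)$. By (4.2) applied to column $j_0$, more than half of its rows $i$ satisfy $|M_{ij_0}|>\frac12e^{-2w}$. By (4.2) applied to any such row, more than half of its entries in the window satisfy $|M_{ij}|>\frac14e^{-4w}$. Lemma 4.2 puts one of these entries in $\Omega$, so $\Lambda_r(\Omega)\le4e^{4w}$.

Choose $w$ to be the least even integer with $w\ge C'rs_1s_2/m$. Then $|\Omega|\le m$. If $C\ge C'$, the lower bound on $m$ gives $w\le\min(s_1,s_2)+2\le\min(N_1,N_2)$. The upper bound on $m$ gives $w\le(C'+2)rs_1s_2/m$, and the theorem follows. ∎

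## 5. Conclusion

For strictly sign-regular kernels, undersampling the compressed data by a large factor $t=s_1s_2/m$ amplifies worst-case entrywise noise by at least $e^{crt}$. For the Laplace kernels (4.1), Theorems 2.4 and 4.1 give

$$\min_{|\Omega|\le m}\log\Lambda_r(\Omega)=\Theta\left(\frac{rs_1s_2}{m}\right)\qquad\text{when }Cr\max(s_1,s_2)\le m\le cs_1s_2.$$

These results concern uniform guarantees as the dimensions grow. They do not conflict with the simulations in [4], which use far more than $s_1s_2$ measurements, and our constants give no information at $s_1=s_2=20$. They also leave room for average-case guarantees, and for guarantees that exploit the decay of $S_1$ and $S_2$ at a fixed noise level. We do not know whether the logarithm in (3.2) can be removed when $C_1$ is bounded.

## References

1. Beckermann B, Townsend A. On the singular values of matrices with displacement structure. SIAM J Matrix Anal Appl. 38(2017):1227–1248.
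2. Cai TT, Zhang A. ROP: Matrix recovery via rank-one projections. Ann Statist. 43(2015):102–138.
3. Candès EJ, Tao T. The power of convex relaxation: Near-optimal matrix completion. IEEE Trans Inform Theory. 56(2010):2053–2080.
4. Cloninger A, Czaja W, Bai R, Basser PJ. Solving 2D Fredholm integral from incomplete measurements using compressive sensing. SIAM J Imaging Sci. 7(2014):1775–1798.
5. Coppersmith D, Rivlin TJ. The growth of polynomials bounded at equally spaced points. SIAM J Math Anal. 23(1992):970–983.
6. Gantmacher FR, Krein MG. Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems. AMS Chelsea; Providence: 2002.
7. Goreinov SA, Tyrtyshnikov EE. The maximal-volume concept in approximation by low-rank matrices. Contemp Math. 280(2001):47–51.
8. Haussler D, Welzl E. ε-nets and simplex range queries. Discrete Comput Geom. 2(1987):127–151.
9. Landau HJ. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117(1967):37–52.
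10. Liu YK. Universal low-rank matrix recovery from Pauli measurements. Adv Neural Inf Process Syst. 24(2011):1638–1646.
11. Pinkus A. Totally Positive Matrices. Cambridge University Press; Cambridge: 2010.
12. Platte RB, Trefethen LN, Kuijlaars ABJ. Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev. 53(2011):308–318.
13. Rauhut H, Terstiege U. Low-rank matrix recovery via rank one tight frame measurements. arXiv:1612.03108.
14. Srebro N, Alon N, Jaakkola T. Generalization error bounds for collaborative prediction with low-rank matrices. Adv Neural Inf Process Syst. 17(2004).
15. Warren HE. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc. 133(1968):167–178.

## Appendix A. Proof of Lemma 2.5

We first prove a determinant inequality. It implies that the rows on which different groups of Lagrange basis functions have large numerical rank cannot cross. A counting argument then finds a group that is localized.

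**Lemma A.1.** Let $\begin{pmatrix}A&B\\C&D\end{pmatrix}$ be totally positive, with four $q\times q$ parts and all entries at most one. Then

$$\det B\,\det C\le2^{-q(q-1)/6}.$$

*Proof.* A *block* will mean a square submatrix with consecutive rows and consecutive columns. Let $\Delta_h(i,j)$ be the determinant of the block of order $h$ with top left corner $(i,j)$, and put $\Delta_0=1$. To the block of order $h+1\ge2$ at $(i,j)$ attach the positive numbers

$$\rho=\frac{\Delta_h(i,j+1)\Delta_h(i+1,j)}{\Delta_h(i,j)\Delta_h(i+1,j+1)},\qquad\sigma=\frac{\Delta_{h+1}(i,j)\Delta_{h-1}(i+1,j+1)}{\Delta_h(i,j)\Delta_h(i+1,j+1)}.$$

The Desnanot–Jacobi identity says that $\rho+\sigma=1$. Hence $\rho,\sigma<1$ and $\rho\sigma\le1/4$.

Both quantities telescope. For fixed $h$,

$$\prod_{x\le i<x',\ y\le j<y'}\rho=\frac{\Delta_h(x,y')\Delta_h(x',y)}{\Delta_h(x,y)\Delta_h(x',y')}.\tag{A.1}$$

For any block $G$,

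$$\det G=\prod_iG_{ii}\ \prod_{G_0}\sigma(G_0),\tag{A.2}$$

where $G_0$ runs over the principal blocks of $G$ of order at least two. Identity (A.2) follows by induction from the definition of $\sigma(G)$. Indeed, a proper principal block omits the first index or the last, and those omitting both are counted twice and then divided out once.

Every factor in (A.2) is at most one. So every block has determinant at most one, and passing to a principal block cannot decrease the determinant.

Put $\beta=\det B\det C\le1$, and consider a block of $A$ of order $h$ at $(x,y)$. The blocks of order $h$ at $(x,q+x)$ and $(q+y,y)$ are principal in $B$ and $C$, respectively. By (A.1),

$$\beta\le\Delta_h(x,q+x)\Delta_h(q+y,y)\le\Delta_h(x,y)\Delta_h(q+y,q+x)\le\Delta_h(x,y).$$

Thus every block of $A$ has determinant in $[\beta,1]$.

Now multiply $\rho\sigma$ over all blocks of $A$ of order at least two. There are $(q-1)q(2q-1)/6$ of them. For each of the $q-1$ orders, (A.1) shows that the product of the $\rho$'s is at least $\beta^2$. For each of the $2q-1$ diagonals of $A$, apply (A.2) to the largest block along that diagonal. It shows that the product of the $\sigma$'s along the diagonal is at least $\beta$. Therefore

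$$\beta^{4q-2}\le\beta^{4q-3}\le\prod\rho\sigma\le4^{-(q-1)q(2q-1)/6}.$$

Taking the $(4q-2)$th root proves the lemma. ∎

We turn to the setting of Lemma 2.5. If $s<11q$, we may take $\Gamma=[N]$, so assume $s\ge11q$.

Let $U$ be a basis matrix for $\mathcal V$. Choose rows $Z=\{z_1<\dots<z_s\}$, called *nodes*, that maximize $|\det U_Z|$, and put $L=UU_Z^{-1}$. Cramer's rule gives $|L_{it}|\le1$. Since $(Lv)(z_t)=v_t$, we also have

$$\|v\|_\infty\le\|Lv\|_\infty.\tag{A.3}$$

Let $g=\lfloor s/(11q)\rfloor\ge s/(22q)$. Divide the first $11qg$ column indices into consecutive groups $J_1,\dots,J_g$ of size $11q$. Let $\alpha_a$ and $\omega_a$ be the first and last nodes belonging to $J_a$.

Put $\eta=2^{-(q-1)/12}$. We say that a set $E$ of rows *sees* $J_a$ if the submatrix $L[E,J_a]$ has a $q\times q$ minor of absolute value greater than $\eta^q$.

**Lemma A.2.** If $E$ does not see $J_a$, then there is a subspace of codimension at most $q-1$ in the vectors supported on $J_a$ on which

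$$|(Lv)(i)|\le11q\eta\|v\|_\infty\qquad\text{for all }i\in E.$$

*Proof.* Among the square submatrices of $L[E,J_a]$ of orders $0\le h\le q-1$, choose $L[I,T]$ to maximize $|\det|/\eta^h$. The empty determinant is one, so the maximum is at least one. Minors of order $q$ have ratio at most one. Thus adding a row and a column to $L[I,T]$ multiplies its absolute determinant by at most $\eta$.

It follows that the Schur complement of $L[I,T]$ in $L[E,J_a]$ has entries of absolute value at most $\eta$. Impose $(Lv)(i)=0$ for $i\in I$. The values of $Lv$ on $E\setminus I$ are then obtained by applying this Schur complement to the coordinates of $v$ in $J_a\setminus T$. ∎

**Lemma A.3.** Let $a<b$, and let $E,E'$ be sets of rows with $\omega_b<\min E$ and $\max E<\min E'$. It is impossible that $E$ sees $J_a$ and $E'$ sees $J_b$.

*Proof.* Consider columns $t_1<\dots<t_h$ and rows $i_1<\dots<i_h$ outside $Z$, with $z_{t_h}<i_1$. The corresponding minor of $L$ is obtained by replacing row $z_{t_k}$ of $U_Z$ by row $i_k$ of $U$ for each $k$, and dividing the determinant by $\det U_Z$. By the Chebyshev property it is nonzero, and its sign is that of the permutation which sorts the new list of rows.

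Let $\ell(i)$ be the number of nodes smaller than $i$. Row $i_k$ precedes exactly $\ell(i_k)-t_k-(h-k)$ smaller nodes in that list, and there are no other inversions. The sign is therefore

$$(-1)^{h(h-1)/2}\prod_{k=1}^h(-1)^{\ell(i_k)+t_k}.\tag{A.4}$$

Suppose both large minors exist. Their rows are not nodes, since a node beyond $\omega_b$ has only zeros in the columns $J_a\cup J_b$. Form the $2q\times2q$ submatrix on their rows and columns. Multiply entry $(i,t)$ by $(-1)^{\ell(i)+t}$ and reverse the column order. By (A.4) the result is totally positive, and its entries are at most one.

The two given minors have become, in absolute value, $\det B$ and $\det C$ in Lemma A.1. Their product exceeds $\eta^{2q}=2^{-q(q-1)/6}$, a contradiction. ∎

For each $a$, partition the rows after $\omega_a$ as follows. Start at $x_a^0=\omega_a$. Let $x_a^u$ be the least $x$ such that the integer interval $(x_a^{u-1},x]$ sees $J_a$, and continue while this is possible. If there are $k_a$ such steps, the *right cells* of $a$ are

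$$E_a^u=(x_a^{u-1},x_a^u]\quad(1\le u\le k_a),\qquad E_a^{k_a+1}=(x_a^{k_a},N].$$

The last cell may be empty.

**Lemma A.4.** Let $\lambda>0$. For all but fewer than $1/\lambda$ indices $a$, the rows after $\omega_a$ are covered by at most five right cells of $a$ and a set of $\pi$-measure at most $2\lambda$.

*Proof.* If $k_a\le2$, there are at most three cells. We therefore consider only indices with $k_a\ge3$. For these put

$$P_a=(\omega_a,x_a^{k_a-2}],\qquad R_a=(\omega_a,x_a^{k_a-1}].$$

Exactly three cells lie after $P_a$. Call $a$ *bad* if

$$\pi\big(P_a\setminus(E_a^u\cup E_a^{u+1})\big)\ge2\lambda\qquad\text{for every }1\le u\le k_a.$$

An index that is not bad has the required covering, so it suffices to count bad indices.

Lemma A.3 gives the implication

$$a<b,\quad 1\le u\le k_a,\quad\omega_b\le x_a^{u-1}\quad\Longrightarrow\quad x_b^{k_b-1}<x_a^u.\tag{A.5}$$

Indeed, otherwise $E_b^{k_b}$ would lie entirely after $E_a^u$, which lies after $\omega_b$. Taking $u=k_a-1$ yields

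$$a<b,\quad\omega_b\le\max P_a\quad\Longrightarrow\quad R_b\subset R_a.\tag{A.6}$$

Call a nonempty set of bad indices a *cluster* if each member $b$ other than the first satisfies $\omega_b\le\max P_a$ for some earlier member $a$. Its *support* is the union of the sets $P_b$ over its members. We use two properties.

1. The support of a cluster with first member $a$ lies in $R_a$. This follows from (A.6) by induction.
2. Any set of bad indices splits into clusters with disjoint supports. List the indices in increasing order, and start a new cluster at $b$ whenever $\omega_b>\max P_a$ for all earlier $a$.

We claim that a cluster with $h$ members has support of measure at least $(h+1)\lambda$. For $h=1$, this follows from badness. For $h>1$, remove the first member $a$ and split the rest as in property 2. If at least two clusters result, induction gives total measure at least $(h-1+2)\lambda$.

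Suppose only one cluster results, and let $b$ be its first member. Then $b$ was the second member of the original cluster, so $\omega_b\in P_a$. Thus $\omega_b\in E_a^u$ for some $u\le k_a-2$. Applying (A.5) with $u+1$ gives

$$R_b\subset E_a^u\cup E_a^{u+1}.$$

By property 1, the support of the smaller cluster lies in these two cells. By induction, it has measure at least $h\lambda$. Since $a$ is bad, $P_a$ contributes at least $2\lambda$ outside the two cells. This proves the claim.

Since $\pi$ has mass at most one, the claim and property 2 show that there are fewer than $1/\lambda$ bad indices. ∎

*Completion of the proof of Lemma 2.5.* Reversing the row order preserves the Chebyshev property and the maximality of $Z$. It defines *left cells*, which partition the rows before $\alpha_a$, and Lemma A.4 holds for them as well. The intervals $[\alpha_a,\omega_a]$ are disjoint, so fewer than $1/\lambda$ of them have measure greater than $\lambda$.

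Take $\lambda=3/g$. The three kinds of exceptions together exclude fewer than $g$ indices, so some index $a$ remains. Let $\Gamma$ be the union of $[\alpha_a,\omega_a]$ with the two sets of measure at most $2\lambda$ from Lemma A.4. Then

$$\pi(\Gamma)\le5\lambda=\frac{15}{g}\le\frac{330q}{s},$$

and the complement of $\Gamma$ is covered by at most ten cells of $a$.

By construction, each cell fails to see $J_a$ after at most one row is removed. For each of these cells, impose the conditions of Lemma A.2 on the reduced cell, and require $Lv$ to vanish at the removed row, if any. This places at most $10q$ linear conditions on the $11q$-dimensional space of vectors $v$ supported on $J_a$.

Let $\mathcal W$ be the image under the injective map $L$ of a $q$-dimensional space of solutions. For $f=Lv\in\mathcal W$ and $i\notin\Gamma$, Lemma A.2 and (A.3) give

$$|f(i)|\le11q\eta\|v\|_\infty\le11q\,2^{-(q-1)/12}\|f\|_\infty,$$

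which is (2.2). ∎
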